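\documentclass[reqno,a4paper,12pt]{amsart}
\usepackage{amssymb,mathtools,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{remark}
\newtheorem*{remarkn}{Remark}
\def\bE{Berry-Ess\'{e}en\ }
\newcommand{\R}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\vt}{\vartheta}
\newcommand*{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Rea}{Re}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Vasicek Models with Nonstationary Gaussian Noise]{Universal Berry-Ess\'{e}en Bounds for Multi-factor Vasicek Models with Memory and Nonstationary Gaussian Noise}
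\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Drift estimation is studied for $d$-factor Vasicek models, possibly with memory, driven by a Gaussian noise of known covariance. No stationarity, self-similarity or decay of correlations is assumed: the covariance and its inverse only obey polynomial bounds. We construct an estimator of the parameters of the characteristic determinant whose normalized error has the same Normal limit for every such noise, with \bE bound $O(\log T/\sqrt T)$ over convex sets. The limit covariance is $d$ times the inverse Whittle information. For one factor, including delay equations and CARMA models, this is the efficient covariance of the Brownian case. For several factors, the characteristic polynomial of the drift matrix is always estimable at rate $\sqrt T$, although the matrix itself need not be consistently estimable. For $d\geq3$, near a generic matrix, nothing else is estimable under every noise. Neither the constant $d$ nor the exponent $1/2$ can be improved.
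\end{abstract}

\maketitle

\section{Introduction}

Vasicek \cite{Vas} proposed a linear equation for a short interest rate that is pulled back to a long-term level. Common extensions couple several factors, let the pull depend on the past, or replace Brownian motion by a correlated noise. The following definition contains all three.

\begin{definition}
Let $\kappa$ be a $d\times d$ matrix of finite signed measures on $[0,\infty)$ and let $\mu\in\R^d$. The $d$-factor Vasicek model with memory is
\begin{equation}\label{model}
\dif V_t=\Bigl(\int_{[0,\infty)}\kappa(\dif r)(\mu-V_{t-r})\Bigr)\dif t+\dif G_t,\qquad t\in[0,T],
\end{equation}
where $V_t=0$ for $t\leq0$ and $G$ is a continuous centered Gaussian process in $\R^d$ with $G_0=0$. For $\vt=(\kappa,\mu)$ put
\[
a_\vt(s)=sI+\int_{[0,\infty)}\me^{-sr}\kappa(\dif r),\qquad \Rea s\geq0 .
\]
We call $\det a_\vt$ the characteristic determinant, and call $\vt$ stable if $\det a_\vt$ has no zero with $\Rea s\geq0$.
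\end{definition}

The choice $\kappa=K\delta_0$ gives the usual multi-factor model
\begin{equation}\label{multi}
\dif V_t=K(\mu-V_t)\dif t+\dif G_t,
\end{equation}
whose speeds of mean reversion are the eigenvalues of $K$. When $d=1$ we write $K=k$.

This paper asks which features of the drift can be estimated from one trajectory \emph{whatever the noise is}, and how accurate the Normal approximation of an estimator can be. Both $\kappa$ and $\mu$ are unknown. We treat $\mu$ as a nuisance parameter; its usual estimator, the sample mean, is exactly Gaussian.

Earlier work relies on the structure of the noise. In the one-factor model, the maximum likelihood estimator of $k$ has asymptotic variance $2k$ for fractional Brownian motion \cite{KLB,BK,TXY} and for mixed fractional Brownian motion \cite{CK}; the proofs use canonical representations of these processes. Brouste, Cai and Kleptsyna \cite{BCK} show that a stationary Gaussian noise does not change the asymptotic information of an autoregression, in agreement with Whittle's formula \cite{Whi}. Dahlhaus \cite{Dah} develops the likelihood theory of locally stationary processes. Chen and Zhou \cite{CZ} introduce a class of general Gaussian noises, whose covariance $R$ satisfies
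\begin{equation}\label{CZ}
\bigl|\partial_t\partial_sR(t,s)-C_\beta|t-s|^{2\beta-2}\bigr|\leq C_\beta'(ts)^{\beta-1},\qquad \beta\in(1/2,1).
\end{equation}
Extending the bound of Kim and Park \cite{KP} for ratios of multiple integrals, Chen and Cheng obtain the following result, which is our starting point.

\begin{theorem}[\cite{CC}]\label{thm_CC}
Consider \eqref{multi} with $d=1$ under \eqref{CZ}, and let $\beta<3/4$. The Kolmogorov distance from the Normal law is $O(T^{-\min\{1/3,(3-4\beta)/2\}})$ for the normalized moment estimator of $k$, and $O(T^{-(3/4-\beta)})$ for the normalized least squares estimator.
\end{theorem}

Further bounds for ratios and for moment estimators are given in \cite{EA,EC,Dou}. We make no comparison with a fractional or stationary process, and assume only the following. Integrals of $C^1$ functions against $G$ are defined by parts.

\begin{hypothesis}\label{hyp_noise}
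The covariance of $G$ is known. There is an integer $m\geq1$ such that, for all $T\geq2$, $\varphi\in C^1([0,T];\R^d)$ and $\psi\in C_c^\infty((0,T);\R^d)$,
\begin{gather}
\max_{t\leq T}\mE|G_t|^2\leq T^m,\label{upper}\\
\Bigl|\int_0^T\ip{\varphi}{\psi}\dif t\Bigr|\leq T^m\|\psi\|_{C^m}\Bigl\|\int_0^T\ip{\varphi}{\dif G}\Bigr\|_{L^2(\Omega)}.\label{lower}
\end{gather}
\end{hypothesis}

\begin{remarkn}
Fractional, subfractional and bifractional Brownian motions satisfy Hypothesis \ref{hyp_noise} for all indices in $(0,1)$. So does $\int_0^t\sigma_u\dif W_u$, where $W$ is Brownian motion and $\sigma,\sigma^{-1}$ are measurable, polynomially bounded matrix functions. To any of these one may add an \emph{arbitrary} independent continuous centered Gaussian process that starts at zero and has polynomially bounded variance. See Proposition \ref{prop_examples}.
\end{remarkn}

We give pairs $\vt=(\kappa,\mu)$ the norm $\int(1+r)|\kappa|(\dif r)+|\mu|$. Throughout, the true $\vt$ belongs to a known compact set $\Theta$ of stable pairs, and $N(\varepsilon)$ is the least size of an $\varepsilon$-net in $\Theta$. Parametric models are described by the next Hypothesis.

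\begin{hypothesis}\label{hyp_par}
For some $p$, $N(\varepsilon)=O(\varepsilon^{-p})$ as $\varepsilon\to0$. There are an open set $\mathcal A\subset\R^q$, a Lipschitz map $\alpha:\Theta\to\mathcal A$ and a continuous function $\ell$ on $\mathcal A\times\{\Rea s\geq0\}$ such that
\[
\log|\det a_\vt(s)|=\ell(\alpha(\vt),s).
\]
The gradient $\dot\ell=\nabla_\alpha\ell$ is $C^1$ in all variables. It and its first derivatives are $O((1+|s|)^{-1})$, locally uniformly in $\alpha$. Distinct $\alpha$ give distinct functions $\omega\mapsto\ell(\alpha,\mi\omega)$ on $[0,\infty)$, and the Whittle information
\[
\cI(\alpha)=\frac2\pi\int_0^\infty\dot\ell(\alpha,\mi\omega)\dot\ell(\alpha,\mi\omega)^{\top}\dif\omega
\]
is invertible.
\end{hypothesis}

Proposition \ref{prop_models} verifies this in two cases, with the parameters restricted to a compact set.
\begin{itemize}
\item[(A)] One factor with memory: $d=1$ and $\alpha\mapsto\kappa_\alpha$ is an injective $C^2$ immersion into the stable kernels. Examples are the delay equations $\kappa_\alpha=\sum_i\alpha_i\delta_{r_i}$ with given delays $r_i$, and the CARMA models $a=P/Q$ with $P,Q$ coprime monic stable polynomials, $\deg P=\deg Q+1$.
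\item[(B)] The model \eqref{multi}, with all entries of $K$ unknown and
\[
\det(sI+K)=s^d+\alpha_1s^{d-1}+\dots+\alpha_d .
\]
\end{itemize}

We now construct the estimators. Put
\[
M=6m+8,\quad \gamma=\frac{M\log T}{T},\quad n=\lceil T^2\rceil,\quad \omega_j=\frac{2\pi j}{T},\quad s_j=\gamma+\mi\omega_j\quad(1\leq j\leq n).
\]
For a candidate $\vt'=(\kappa',\mu')$, the residual path and its coefficients are
\[
G^{\vt'}_t=V_t-\int_0^t\!\int_{[0,\infty)}\kappa'(\dif r)(\mu'-V_{u-r})\dif u,\qquad g_j(\vt')=\int_0^T\me^{-s_jt}\dif G_t^{\vt'}.
\]
Identify $\mathbb C^d$ with $\R^{2d}$ and stack these $n$ blocks into $g(\vt')\in\R^{2dn}$. Let $g$ be the same vector formed from $G$. Its covariance is known, and is invertible for large $T$ by Lemma \ref{lem_white}. Write it as $LL^\top$ with $L$ lower triangular, and put $\zeta(\vt')=L^{-1}g(\vt')$, with blocks $\zeta_j(\vt')\in\R^{2d}$.

\begin{definition}
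The pilot estimator $\hat\vt$ is a measurable minimizer over $\Theta$ of
\begin{equation}\label{contrast}
\frac12|\zeta(\vt')|^2-2\sum_{j=1}^n\log|\det a_{\vt'}(s_j)|.
\end{equation}
Write $\hat\zeta=\zeta(\hat\vt)$. Under Hypothesis \ref{hyp_par}, with $\hat\alpha=\alpha(\hat\vt)$, the corrected estimator is
\begin{equation}\label{estimator}
\tilde\alpha=\hat\alpha-\frac1T\,\cI(\hat\alpha)^{-1}\sum_{j=1}^n\dot\ell(\hat\alpha,\mi\omega_j)\bigl(|\hat\zeta_j|^2-2d\bigr).
\end{equation}
\end{definition}

For a random vector $X$ and a law $\nu$, let $\dist(X,\nu)$ be the supremum of $|\Pro(X\in D)-\nu(D)|$ over convex Borel sets $D$. It dominates the Kolmogorov distance. Our main result is the following.

\begin{theorem}\label{thm_main}
Assume Hypotheses \ref{hyp_noise} and \ref{hyp_par}. There are constants $C,T_0$, which depend on the noise only through $m$, such that for all $T\geq T_0$ and $\vt\in\Theta$, with $\alpha=\alpha(\vt)$,
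\begin{equation}\label{main}
\dist\Bigl(\sqrt T(\tilde\alpha-\alpha),\ \cN\bigl(0,\,d\,\cI(\alpha)^{-1}\bigr)\Bigr)\leq\frac{C\log T}{\sqrt T}.
\end{equation}
\end{theorem}

For the model of Theorem \ref{thm_CC}, $\cI=1/(2k)$. For the three fractional noises above, \eqref{main} therefore gives variance $2k$ and exponent $1/2$, with no threshold at $3/4$. In case (A), $\cI$ is the Fisher information per unit time under Brownian noise (see \cite{GK}). So the covariance that is optimal for Brownian motion is attained under every noise in our class. In case (B), if $K$ has distinct real eigenvalues $k_1,\dots,k_d$, then $\cI=(1/(k_i+k_l))_{i,l}$ in these coordinates.

A parametric model is not needed to estimate the determinant at a point.

\begin{theorem}\label{thm_np}
Assume Hypothesis \ref{hyp_noise}, and that $\log N(\varepsilon)=O(\varepsilon^{-\eta})$ for every $\eta>0$. Fix $z>0$ and put
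\[
J=\log\det a_\vt(z),\qquad \tilde J=\log\det a_{\hat\vt}(z)-\frac1T\sum_{j=1}^n\frac{z}{z^2+\omega_j^2}\bigl(|\hat\zeta_j|^2-2d\bigr).
\]
For every $\eta>0$ and large $T$, uniformly in $\vt\in\Theta$ and in noises with the same $m$,
\begin{equation}\label{np}
\dist\Bigl(\sqrt T(\tilde J-J),\ \cN\bigl(0,\tfrac{d}{2z}\bigr)\Bigr)\leq C_\eta T^{-1/2+\eta}.
\end{equation}
\end{theorem}

The entropy condition holds when $\kappa$ consists of an atom at zero and an unknown density in a bounded subset of the Schwartz space of $[0,\infty)$.

Next we show why only the determinant appears when there are several factors.

\begin{theorem}\label{thm_only}
Consider \eqref{multi} with $\mu=0$. Let $F$ be a real function of a stable matrix. Suppose that, for every noise satisfying Hypothesis \ref{hyp_noise} and every compact set of stable matrices, $F(K)$ has an estimator that is consistent on that set. If $\R^d$ is the direct sum of two nonzero $K$-invariant subspaces, then
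\begin{equation}\label{only}
F(SKS^{-1})=F(K)\qquad\text{whenever }\det S>0 .
\end{equation}
\end{theorem}

This applies to every $K$ with distinct eigenvalues when $d\geq3$, and to every $K$ with distinct real eigenvalues when $d=2$. Near such a matrix, $F$ must be a function of $\alpha$ alone. Finally, we have a lower bound for all estimators. Here $\Phi$ is the standard Normal distribution function.

\begin{theorem}\label{thm_lower}
In case (B), let $G$ be standard Brownian motion and $\mu=0$. Let $k,v>0$ and $k'=k+\sqrt{2k/(Td)}$. If an estimator $\alpha^*$ satisfies $\dist(\sqrt T(\alpha^*-\alpha),\cN(0,v\,\cI(\alpha)^{-1}))\leq\varepsilon$ both at $K=kI$ and at $K=k'I$, then
\begin{equation}\label{low}
2\varepsilon\geq\Phi\bigl(\sqrt{d/v}\bigr)-\Phi\bigl(\sqrt{k/k'}\bigr).
\end{equation}
\end{theorem}

For $v<d$ the right side stays away from zero, and for $v=d$ it is of order $T^{-1/2}$. Thus the constant $d$ in \eqref{main} cannot be lowered, and the rate is optimal up to the logarithm.

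\begin{remarkn}
We do not know whether the logarithm is necessary. For a particular noise, other estimators may be more precise than $\tilde\alpha$. Our estimators use the whole covariance, whereas the moment estimator in Theorem \ref{thm_CC} uses only $\beta$ and $C_\beta$. Also, \eqref{lower} is a nondegeneracy condition that is not part of \eqref{CZ}, so we do not claim to cover every noise satisfying \eqref{CZ}.
\end{remarkn}

The proof rests on the following observation. A change of $\vt$ acts on the coefficients $g_j$ one frequency at a time. These coefficients may be strongly dependent, but after Cholesky whitening \emph{in the order of frequency} the action is still block triangular, and its eigenvalues do not depend on the noise. Determinant inequalities then replace the usual ergodic theorems. The correction \eqref{estimator} is a one-step estimator in the manner of Le Cam. A finite-dimensional precursor is Fiedler's inequality $\Sigma\circ\Sigma^{-1}\geq I$ \cite{Fie}, which says that correlation can only increase the Fisher information about the scales of a Gaussian vector.

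\section{Preliminary}

Below, $T$ is large enough that $\gamma\leq1$. The constants $c,C$ and those in $O(\cdot)$ do not depend on $T$ or $\vt$, and depend on the noise only through $m$. We recall two classical inequalities.

\begin{lemma}[Weyl \cite{Wey}]\label{lem_weyl}
If a real square matrix $A$ has eigenvalues $\lambda_i$, counted with multiplicity, then $\det(I+A^\top A)\geq\prod_i(1+|\lambda_i|^2)$.
\end{lemma}

\begin{lemma}[Videnskii, see {\cite[Section 5.1]{BE}}]\label{lem_vid}
If $P$ is a real trigonometric polynomial of degree at most $n$, where $n\geq2$, and $0<w\leq\pi/2$, then
\[
\max_{[-w,w]}|P'|\leq2n^2\cot(w/2)\max_{[-w,w]}|P|.
\]
\end{lemma}

We also use an estimate for Riemann sums. If $|f|+|f'|\leq C(1+\omega)^{-2}$ on $[0,\infty)$, then
\begin{equation}\label{riemann}
\sum_{j=1}^nf(\omega_j)=\frac{T}{2\pi}\int_0^\infty f(\omega)\dif\omega+O(1).
\end{equation}
Indeed, the infinite sum differs from the main term by at most $\int|f'|$, and the terms $j>n$ contribute $O(T^2/n)$.

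The next Lemma turns a stochastic expansion into a \bE bound.

\begin{lemma}\label{lem_BE}
Let $f:[0,\infty)\to\R^q$ satisfy $|f|+|f'|\leq C(1+\omega)^{-1}$ and
\[
\Gamma:=\frac{2d}{\pi}\int_0^\infty ff^\top\dif\omega\geq cI.
\]
Let $e_j+2d$ be independent $\chi^2_{2d}$ variables. If $u\geq1$ and a random vector $Y$ satisfies $\Pro(|Y+\sum_{j\leq n}f(\omega_j)e_j|>u)\leq C/T$, then $\dist(Y/\sqrt T,\cN(0,\Gamma))\leq Cu/\sqrt T$.
\end{lemma}

\begin{proof}
By \eqref{riemann}, $X=-T^{-1/2}\sum_jf(\omega_j)e_j$ has covariance $\Gamma+O(1/T)$. The third absolute moments of its summands add up to $O(T^{-1/2})$. Bentkus \cite{Ben} proves that a sum of independent centered vectors $X_j\in\R^q$ with total covariance $I$ is within distance $Cq^{1/4}\sum_j\mE|X_j|^3$ of $\cN(0,I)$. Hence $\dist(X,\cN(0,\Gamma))\leq C/\sqrt T$. The inner and outer parallel sets of a convex set at distance $\varepsilon$ are convex, and their $\cN(0,\Gamma)$ measures differ by at most $C\varepsilon$ \cite{Ball}. Take $\varepsilon=u/\sqrt T$.
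\end{proof}

We now check the examples of the Introduction.

\begin{proposition}\label{prop_examples}
The noises listed after Hypothesis \ref{hyp_noise} satisfy it.
\end{proposition}

\begin{proof}
Only \eqref{lower} needs proof. It is preserved by adding an independent process. For $\int\sigma\dif W$ it follows from the It\^o isometry and the Cauchy-Schwarz inequality.

In the other cases $d=1$. Let $\Psi\in C_c^\infty((0,T+1))$ equal $\int_0^t\psi$ on $[0,T]$, with a fixed smooth cut-off on $[T,T+1]$. If $\|\Psi\|_G$ is the Cameron-Martin norm, then
\[
\Bigl|\int_0^T\varphi\psi\dif t\Bigr|\leq\|\Psi\|_G\Bigl\|\int_0^T\varphi\dif G\Bigr\|_{L^2(\Omega)}.
\]
Suppose that $G$ has stationary increments with spectral density $f$, or that $G_t=Y_t-\mE[Y_t\mid Y_0]$ with $Y$ stationary of spectral density $f$. Since $\Psi(0)=0$, we have $\|\Psi\|_G^2\leq C\int|\widehat\Psi|^2/f$, where $\widehat\Psi$ is the Fourier transform. So \eqref{lower} holds if $1/f$ is polynomially bounded. This covers fractional Brownian motion $B^H$. As $\Psi$ vanishes on the negative axis, it also covers the subfractional process $(B^H_t+B^H_{-t})/\sqrt2$.

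For bifractional Brownian motion with indices $H,b\in(0,1)$, write
\[
(t^{2H}+u^{2H})^b-|t-u|^{2Hb}=c_b\int_0^\infty\bigl(\me^{-x|t-u|^{2H}}-\me^{-xt^{2H}}\me^{-xu^{2H}}\bigr)\frac{\dif x}{x^{1+b}} .
\]
For each $x$, the bracket is the covariance of $Y_t-\mE[Y_t\mid Y_0]$, where the spectral density of $Y$ is a symmetric $2H$-stable density. For $1\leq x\leq2$ this density is at least $c(1+|\omega|)^{-1-2H}$. Keeping only these $x$ gives \eqref{lower}.
\end{proof}

\begin{proposition}\label{prop_models}
Cases (A) and (B) satisfy Hypothesis \ref{hyp_par}. Write $\chi_\alpha=\det a_\vt$. For $h\in\R^q$, the function $\ip{h}{\nabla_\alpha\chi_\alpha}/\chi_\alpha$ is the Laplace transform of a real $\rho_h\in L^2(0,\infty)$, and
\begin{equation}\label{plancherel}
h^\top\cI(\alpha)h=\|\rho_h\|_{L^2}^2 .
\end{equation}
\end{proposition}

\begin{proof}
The entropy and Lipschitz conditions are clear, since an injective immersion is bi-Lipschitz on compact sets. The bounds on $\dot\ell=\Rea(\nabla_\alpha\chi_\alpha/\chi_\alpha)$ follow by differentiation. The Paley-Wiener theorem gives $\rho_h$, and Plancherel's identity for its even part gives \eqref{plancherel}. As $\rho_h\neq0$ for $h\neq0$, the matrix $\cI(\alpha)$ is invertible. If $|\chi_\alpha|=|\chi_{\alpha'}|$ on the positive imaginary axis, then the harmonic function $\log|\chi_\alpha/\chi_{\alpha'}|$ vanishes on the whole axis and at infinity. Hence $\chi_\alpha/\chi_{\alpha'}$ is constant, equal to its limit $1$, and $\alpha=\alpha'$.
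\end{proof}

\section{Expansion of the whitened residuals}

This section uses only Hypothesis \ref{hyp_noise}. Fix the true $\vt$. Then $\xi:=\zeta(\vt)=L^{-1}g$ is a standard Gaussian vector. For $w\in L^1([0,T];\R^d)$, let $\cF w\in\R^{2dn}$ have blocks $\cF_jw=\int_0^T\me^{-s_jt}w(t)\dif t$. We first show that the whitening is well defined.

\begin{lemma}\label{lem_white}
The covariance of $g$ is invertible, and $\|L\|+\|L^{-1}\|\leq CT^{M_0}$ with $M_0$ depending only on $m$. Moreover,
\begin{equation}\label{white}
|L^{-1}\cF w|\leq CT^{5m+4}\|w\|_{L^1[0,T]}.
\end{equation}
\end{lemma}

\begin{proof}
For $y\in\R^{2dn}$ we have $\ip{y}{g}=\int_0^T\ip{\varphi}{\dif G}$ and $\ip{y}{\cF w}=\int_0^T\ip{\varphi}{w}\dif t$, where
\[
\varphi(t)=\me^{-\gamma t}P(t),\qquad P(t)=\Rea\sum_{j=1}^n\bar y_j\me^{-\mi\omega_jt}.
\]
By Lemma \ref{lem_vid} and a change of scale, $\max|P'|\leq8n^2\max|P|$ on every interval of length one. On such an interval $\me^{-\gamma t}$ varies by a factor of at most $\me$. Hence $\|\varphi'\|_\infty\leq Cn^2\|\varphi\|_\infty$ on $[0,T]$.

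There are therefore a unit vector $e$ and an interval in $(0,T)$ of length $l=cn^{-2}$ on which $\ip{\varphi}{e}\geq\|\varphi\|_\infty/2$. Let $\psi$ be $e$ times a fixed nonnegative bump function rescaled to this interval. Then $\|\psi\|_{C^m}\leq Cl^{-m}$ and $\int\ip{\varphi}{\psi}\geq cl\|\varphi\|_\infty$. So \eqref{lower} gives
\[
\|\varphi\|_\infty\leq CT^ml^{-m-1}\|\ip yg\|_{L^2(\Omega)}\leq CT^{5m+4}\|\ip yg\|_{L^2(\Omega)}.
\]
By Parseval's identity, $|y|^2=\frac2T\int_0^T|P|^2\leq2T^{2M}\|\varphi\|_\infty^2$. This proves invertibility and the bound on $L^{-1}$. The bound on $L$ follows from \eqref{upper} by integration by parts. Finally,
\[
\ip{y}{\cF w}\leq\|\varphi\|_\infty\|w\|_{L^1}\leq CT^{5m+4}|L^\top y|\,\|w\|_{L^1}
\]
for every $y$, which is \eqref{white}.
\end{proof}

For $\vt'\in\Theta$ we introduce
\[
U(s)=a_{\vt'}(s)a_\vt(s)^{-1},\qquad \Delta(s)=\log|\det U(s)|,\qquad U_j=U(s_j),\qquad \Delta_j=\Delta(s_j).
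\]
Stability, compactness and the bound on $\int(1+r)|\kappa|(\dif r)$ give, for $\Rea s\geq0$,
\begin{equation}\label{Ubound}
\|a_\vt(s)^{-1}\|+\|U(s)-I\|+\|U(s)^{-1}-I\|+\|U'(s)\|\leq\frac{C}{1+|s|}.
\end{equation}
Regard $U_j$ as a real linear map of $\R^{2d}$, and define
\[
A=A(\vt')=L^{-1}\diag(U_1-I,\dots,U_n-I)L .
\]
This matrix is block lower triangular. Its $j$-th diagonal block is similar to $U_j-I$.

\begin{proposition}\label{prop_linear}
There is a deterministic vector $b(\vt')$ such that
\begin{equation}\label{linear}
\zeta(\vt')=\xi+A(\vt')\xi+b(\vt')+r(\vt'),
\end{equation}
where $\sup_{\vt'\in\Theta}|r(\vt')|\leq T^{-2}$ with probability at least $1-C/T$. The maps $A$ and $b$ vanish at $\vt$. They are Lipschitz, with constants at most $C$ times a power of $T$ that depends only on $m$.
\end{proposition}

\begin{proof}
Put $\nu=\kappa([0,\infty))\mu$, and define $\nu'$ in the same way from $\vt'$. Let $H_t=\nu(t\wedge T)+G_{t\wedge T}$. Let $X$ vanish for $t\leq0$ and solve
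\[
\dif X_t+(\kappa*X)_t\dif t=\dif H_t,\qquad t\geq0.
\]
Then $X=V$ on $[0,T]$. By Gronwall's lemma $X$ grows at most exponentially. For large $\Rea s$ its Laplace transform is
\[
a_\vt(s)^{-1}\int_0^T\me^{-st}\dif H_t=a_\vt(s)^{-1}\Bigl(\me^{-sT}H_T+s\int_0^T\me^{-st}H_t\dif t\Bigr).
\]
By \eqref{Ubound} and the Paley-Wiener theorem, this formula holds for all $\Rea s>0$, and
\[
\|X\|_{L^2(0,\infty)}\leq C\bigl(|H_T|+\|H\|_{L^2[0,T]}\bigr).
\]
By \eqref{upper} and Chebyshev's inequality, the right side is at most $CT^{m+1}$ with probability at least $1-C/T$.

Let $y=(\kappa'-\kappa)*X$, so that $g(\vt')=g+\cF(\nu-\nu')+\cF y$. The Laplace transform of $y$ at $s_j$ is $(U_j-I)(g_j+\cF_j\nu)$. Since $\me^{-s_jT}=T^{-M}$, it also equals $\cF_j(y+w)$, where
\[
w(t)=\sum_{l\geq1}T^{-Ml}y(t+lT),\qquad t\in[0,T].
\]
Consequently
\[
g_j(\vt')=U_jg_j+(U_j\cF_j\nu-\cF_j\nu')-\cF_jw.
\]
Applying $L^{-1}$ gives \eqref{linear} with $r=-L^{-1}\cF w$. By \eqref{white}, on the event above and for all $\vt'$,
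\[
|r|\leq CT^{5m+4}\,T^{-M+1/2}\|X\|_{L^2}\leq CT^{-5/2}.
\]
The Lipschitz bounds follow from Lemma \ref{lem_white}, because $U_j$ and $\nu'$ are Lipschitz in $\vt'$, uniformly in $j$.
\end{proof}

The norm of $A$ may be a large power of $T$, so we work only with its eigenvalues. Let $\Lambda$ be the sum of their squared moduli. A \emph{weight matrix} is a matrix $B=\diag(c_1I_{2d},\dots,c_nI_{2d})$ with real $|c_j|\leq1$.

\begin{lemma}\label{lem_trace}
For every $\vt'\in\Theta$ and every weight matrix $B$,
\[
\sum_j\Delta_j^2\leq C\Lambda,\qquad\Bigl|\tr(BA)-2\sum_jc_j\Delta_j\Bigr|\leq C\Lambda,\qquad\Bigl|\tr A-2\sum_j\Delta_j\Bigr|\leq C.
\]
\end{lemma}

\begin{proof}
Let $\lambda_{j1},\dots,\lambda_{jd}$ be the eigenvalues of the complex matrix $U_j-I$. The $j$-th diagonal block of $A$ has the eigenvalues $\lambda_{jl}$ and $\bar\lambda_{jl}$. Thus
\[
\tr(BA)=2\sum_{j,l}c_j\Rea\lambda_{jl},\qquad\Delta_j=\sum_l\log|1+\lambda_{jl}|.
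\]
By \eqref{Ubound}, $|\lambda_{jl}|\leq C$ and $|1+\lambda_{jl}|\geq c$. In this range $\log|1+\lambda|=\Rea\lambda+O(|\lambda|^2)=O(|\lambda|)$, which gives the first two bounds.

For the third, let $\phi(s)=\log\det U(s)-\tr(U(s)-I)$, with the branch that vanishes at infinity. This function is analytic in the right half-plane, and $\phi'=\tr((U^{-1}-I)U')$. By \eqref{Ubound}, $|\phi|+|\phi'|\leq C(1+|s|)^{-2}$. Cauchy's theorem gives $\int_\R\phi(\gamma+\mi\omega)\dif\omega=0$. The real part of the integrand is even in $\omega$, so its integral over $[0,\infty)$ is also zero. By \eqref{riemann},
\[
2\sum_j\Delta_j-\tr A=2\sum_j\Rea\phi(s_j)=O(1).\qedhere
\]
\end{proof}

The next Lemma contains the probabilistic part of the argument. Its second bound is an analogue of the exponential inequality for self-normalized martingales.

\begin{lemma}\label{lem_det}
Fix $\vt'\in\Theta$, a weight matrix $B$ and $u>0$. Put $x=A\xi+b$ and $Q=|x|^2$. With probability at least $1-3\me^{-u}$,
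\[
\Lambda\leq C(Q+u)\qquad\text{and}\qquad|\ip{\xi}{Bx}-\tr(BA)|\leq\frac Q4+Cu .
\]
\end{lemma}

\begin{proof}
By \eqref{Ubound}, the eigenvalues $\lambda$ of $A$ satisfy $|\lambda|\leq\varrho$ for a constant $\varrho\geq1$. A Gaussian integration and Lemma \ref{lem_weyl} give
\[
\mE\,\me^{-Q/2}\leq\det(I+A^\top A)^{-1/2}\leq\prod_\lambda(1+|\lambda|^2)^{-1/2}\leq\exp\Bigl(-\frac{\Lambda}{2(1+\varrho^2)}\Bigr).
\]
By Markov's inequality, with probability at least $1-\me^{-u}$,
\begin{equation}\label{LamQ}
\Lambda\leq(1+\varrho^2)(Q+2u).
\end{equation}

Let $|t|\leq1/(2\varrho)$. Since $A$ is block triangular and $B$ is scalar on each block, the eigenvalues of $BA$ are $c_j\lambda_{jl}$ and $c_j\bar\lambda_{jl}$. Using $|\log(1+z)-z|\leq|z|^2$ for $|z|\leq1/2$, we get
\[
\log|\det(I+tBA)|\geq t\tr(BA)-t^2\Lambda.
\]
The change of variables $\xi\mapsto\xi+tB(A\xi+b)$ in the Gaussian density shows that
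\[
\mE\exp\Bigl(-t\ip{\xi}{Bx}-\frac{t^2}{2}|Bx|^2\Bigr)=|\det(I+tBA)|^{-1}.
\]
Put $Z=\ip{\xi}{Bx}-\tr(BA)$. As $|Bx|^2\leq Q$, it follows that $\mE\exp(-tZ-t^2Q/2)\leq\me^{t^2\Lambda}$. Take $t=\pm t_0$ with $t_0=1/(4(2+\varrho^2))$. With probability at least $1-2\me^{-u}$,
\[
|Z|\leq t_0Q/2+t_0\Lambda+u/t_0.
\]
Together with \eqref{LamQ}, this gives $|Z|\leq Q/4+Cu$.
\end{proof}

We can now evaluate the residuals at the pilot estimator. The following Theorem does not require $\hat\vt$ to be consistent. We write $\hat\Delta$ and $\hat\Delta_j$ for $\Delta$ and $\Delta_j$ at $\vt'=\hat\vt$.

\begin{theorem}\label{thm_core}
There is $M_1\geq2$, depending only on $m$, with the following property. Put $\cE_T=\log T+\log N(T^{-M_1})$. Let $c_j:\Theta\to\R$ be deterministic functions, bounded and Lipschitz uniformly in $j$ and $T$. With probability at least $1-C/T$,
\begin{gather}
\sum_j\hat\Delta_j^2\leq C\cE_T,\label{core1}\\
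\Bigl|\sum_jc_j(\hat\vt)\bigl(|\hat\zeta_j|^2-|\xi_j|^2-4\hat\Delta_j\bigr)\Bigr|\leq C\cE_T.\label{core2}
\end{gather}
\end{theorem}

\begin{proof}
We may assume $|c_j|\leq1$. For fixed $\vt'$, apply Lemma \ref{lem_det} with $u=\cE_T$, once with $B=I$ and once with the weights $c_j(\vt')$. By Lemma \ref{lem_trace}, with probability at least $1-6\me^{-\cE_T}$,
\begin{align}
\sum_j\Delta_j^2&\leq C(Q+\cE_T),\label{u1}\\
\Bigl|\ip{\xi}{x}-2\sum_j\Delta_j\Bigr|&\leq\frac Q4+C\cE_T,\label{u2}\\
\Bigl|\sum_jc_j(\vt')\bigl(\ip{\xi_j}{x_j}-2\Delta_j\bigr)\Bigr|&\leq C(Q+\cE_T).\label{u3}
\end{align}
With probability at least $1-6/T$, these hold at all points of a minimal $T^{-M_1}$-net.

The event $|\xi|^2\leq4dn$ has probability at least $1-C/T$. On it, Proposition \ref{prop_linear} shows that $Q$ and the three left sides are Lipschitz in $\vt'$, with constants at most $C$ times a power of $T$ depending only on $m$. Choose $M_1\geq2$ at least as large as this power. Then \eqref{u1}--\eqref{u3} hold on all of $\Theta$, with a larger $C$. We also restrict to the event of Proposition \ref{prop_linear}, and now take $\vt'=\hat\vt$.

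Comparing \eqref{contrast} at $\hat\vt$ and at $\vt$ gives
\begin{equation}\label{basic}
|\hat\zeta|^2-|\xi|^2\leq4\sum_j\hat\Delta_j .
\end{equation}
Since $|\hat\Delta_j|\leq C$, we get $|\hat\zeta|\leq CT$. By \eqref{linear},
\begin{equation}\label{square}
\sum_j\Bigl||\hat\zeta_j|^2-|\xi_j|^2-2\ip{\xi_j}{x_j}-|x_j|^2\Bigr|\leq|r|\,(2|\hat\zeta|+|r|)\leq1.
\end{equation}
Combining \eqref{basic}, \eqref{square} and \eqref{u2}, we obtain
\[
Q\leq1+2\Bigl|\ip\xi x-2\sum_j\hat\Delta_j\Bigr|\leq\frac Q2+C\cE_T.
\]
Hence $Q\leq C\cE_T$. Now \eqref{core1} follows from \eqref{u1}, and \eqref{core2} follows from \eqref{square} and \eqref{u3}.
\end{proof}

\section{Berry-Ess\'{e}en upper bounds of the corrected estimators}

Put $e_j=|\xi_j|^2-2d$. For every noise these are independent centered $\chi^2_{2d}$ variables. We first convert \eqref{core1} into a bound for $\hat\alpha-\alpha$.

\begin{lemma}\label{lem_ident}
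Under Hypothesis \ref{hyp_par}, for large $T$ and all $\alpha,\alpha'\in\alpha(\Theta)$,
\[
\sum_{j=1}^n\bigl(\ell(\alpha',s_j)-\ell(\alpha,s_j)\bigr)^2\geq cT|\alpha'-\alpha|^2 .
\]
\end{lemma}

\begin{proof}
Otherwise there are $T_i\to\infty$ and $\alpha_i\neq\alpha_i'$ in $\alpha(\Theta)$ such that the functions
\[
D_i(s)=\frac{\ell(\alpha_i',s)-\ell(\alpha_i,s)}{|\alpha_i'-\alpha_i|}
\]
satisfy $T_i^{-1}\sum_jD_i(s_j)^2\to0$. Along a subsequence, $\alpha_i\to\alpha$, $\alpha_i'\to\alpha'$ and $(\alpha_i'-\alpha_i)/|\alpha_i'-\alpha_i|\to h$. Then $D_i$ converges locally uniformly on the closed half-plane. The limit is a nonzero multiple of $\ell(\alpha',\cdot)-\ell(\alpha,\cdot)$ if $\alpha\neq\alpha'$, and is $\ip{h}{\dot\ell(\alpha,\cdot)}$ if $\alpha=\alpha'$. Riemann sums over bounded intervals show that the limit vanishes on the positive imaginary axis. In both cases this contradicts Hypothesis \ref{hyp_par}.
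\end{proof}

\begin{proof}[Proof of formula \eqref{main}]
Here $\cE_T\leq C\log T$. Put $f_j(\alpha')=\cI(\alpha')^{-1}\dot\ell(\alpha',\mi\omega_j)$. On the compact set $\alpha(\Theta)$,
\begin{equation}\label{fj}
|f_j(\alpha')|\leq\frac{C}{1+\omega_j},\qquad|f_j(\alpha')-f_j(\alpha'')|\leq\frac{C|\alpha'-\alpha''|}{1+\omega_j}.
\end{equation}
The following estimates hold with probability at least $1-C/T$. By \eqref{core1} and Lemma \ref{lem_ident}, $\delta=\hat\alpha-\alpha$ satisfies
\begin{equation}\label{pilot}
T|\delta|^2\leq C\log T.
\end{equation}
Applying \eqref{core2} to each coordinate of $f_j$, we obtain from \eqref{estimator}
\begin{equation}\label{step1}
T(\tilde\alpha-\alpha)=T\delta-4\sum_jf_j(\hat\alpha)\hat\Delta_j-\sum_jf_j(\hat\alpha)e_j+O(\log T).
\end{equation}

We first show that the first two terms cancel. By \eqref{pilot}, the segment from $\alpha$ to $\hat\alpha$ lies in a fixed compact subset of $\mathcal A$. Taylor's formula gives
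\[
\hat\Delta_j=\ip{\dot\ell(\hat\alpha,\mi\omega_j)}{\delta}+O\Bigl(\frac{|\delta|^2+\gamma|\delta|}{1+\omega_j}\Bigr).
\]
By \eqref{riemann}, $4\sum_jf_j(\hat\alpha)\dot\ell(\hat\alpha,\mi\omega_j)^\top=TI+O(1)$. Hence
\begin{equation}\label{step2}
4\sum_jf_j(\hat\alpha)\hat\Delta_j=T\delta+O\bigl(|\delta|+T|\delta|^2+T\gamma|\delta|\bigr)=T\delta+O(\log T).
\end{equation}

Next we remove $\hat\alpha$ from the last sum in \eqref{step1}. Fix $\alpha'=\alpha(\vt')$, and let $y_j$ be one coordinate of $f_j(\alpha')-f_j(\alpha)$. By \eqref{fj}, for a small constant $t>0$,
\[
\mE\exp\Bigl(\pm t\sum_jy_je_j\Bigr)\leq\exp\Bigl(C\sum_jy_j^2\Bigr)\leq\exp\bigl(CT|\alpha'-\alpha|^2\bigr).
\]
Markov's inequality and a union bound give
\[
\Bigl|\sum_j\bigl(f_j(\alpha')-f_j(\alpha)\bigr)e_j\Bigr|\leq C\bigl(T|\alpha'-\alpha|^2+\log T\bigr)
\]
at all points of a minimal $T^{-M_1}$-net. When $|\xi|^2\leq4dn$, both sides are $CT^2$-Lipschitz in $\vt'$, so the bound extends to $\Theta$. At $\hat\vt$ its right side is $O(\log T)$ by \eqref{pilot}. Combining this with \eqref{step1} and \eqref{step2}, we have
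\[
T(\tilde\alpha-\alpha)=-\sum_jf_j(\alpha)e_j+O(\log T).
\]
Apply Lemma \ref{lem_BE} with $f(\omega)=\cI(\alpha)^{-1}\dot\ell(\alpha,\mi\omega)$, for which $\Gamma=d\,\cI(\alpha)^{-1}$.
\end{proof}

\begin{proof}[Proof of formula \eqref{np}]
The entropy assumption gives $\cE_T\leq C_\eta T^\eta$ for every $\eta>0$. Put $f(\omega)=z/(z^2+\omega^2)$. By \eqref{Ubound}, $\hat\Delta$ is a bounded harmonic function in the right half-plane with bounded gradient. It is even on the imaginary axis. Hence \eqref{riemann} and Poisson's formula give
\[
4\sum_jf(\omega_j)\hat\Delta_j=\frac{2T}{\pi}\int_0^\infty f(\omega)\hat\Delta(\mi\omega)\dif\omega+O(1+\gamma T)=T\hat\Delta(z)+O(\log T).
\]
By definition, $T(\tilde J-J)=T\hat\Delta(z)-\sum_jf(\omega_j)(|\hat\zeta_j|^2-2d)$. So \eqref{core2} shows that, with probability at least $1-C/T$,
\[
T(\tilde J-J)=-\sum_jf(\omega_j)e_j+O(\cE_T).
\]
Lemma \ref{lem_BE} applies with $\Gamma=d/(2z)$.
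\end{proof}

\section{Lower bounds for arbitrary estimators}

We first prove that the multi-factor drift matrix is in general estimable only up to similarity.

\begin{proof}[Proof of formula \eqref{only}]
Let $K$ be any stable matrix and let $E$ be a $K$-invariant subspace. Let $D$ be a matrix with $D\R^d\subset E$ and $DE=\{0\}$. Then $K+D$ has the same eigenvalues as $K$. We claim that
\begin{equation}\label{move}
F(K+D)=F(K).
\end{equation}
Let $\Pi$ be the orthogonal projection onto $E$, and take $\dif G_t=(I+t\Pi)\dif W_t$. This noise satisfies Hypothesis \ref{hyp_noise}. Under either drift matrix, $(I-\Pi)V$ solves a stable linear equation on $E^\perp$ driven by $(I-\Pi)W$, so its variance is bounded. Moreover, $DV_t=D(I-\Pi)V_t\in E$. By Girsanov's theorem, the relative entropy of the two laws on $[0,T]$ is
\[
\frac12\int_0^T\frac{\mE|DV_t|^2}{(1+t)^2}\dif t,
\]
which is bounded in $T$. No sequence of events can then have probability tending to zero under one law and to one under the other. Consistency on $\{K,K+D\}$ therefore forces \eqref{move}.

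Now let $\R^d=E_1\oplus E_2$ be a decomposition as in the Theorem. The invertible matrices $S$ such that
\[
F(RSKS^{-1}R^{-1})=F(RKR^{-1})\quad\text{for every invertible }R
\]
form a group. Suppose that $X\R^d\subset E_i$ and $XE_i=\{0\}$. Then
\[
(I+X)K(I+X)^{-1}-K=XK-KX-XKX
\]
also maps $\R^d$ into $E_i$ and vanishes on $E_i$. Applying \eqref{move} to $RKR^{-1}$ and $RE_i$ shows that $I+X$ is in the group.

In a basis adapted to the decomposition, the group thus contains every elementary transvection whose two indices lie in different blocks. Their commutators give the remaining elementary transvections. So it contains $\mathrm{SL}_d(\R)$. It also contains the positive scalar matrices, and \eqref{only} follows.
\end{proof}

For the last Theorem we use a time change familiar from sequential estimation \cite{LS}. Write $\bar\Phi=1-\Phi$.

\begin{proof}[Proof of formula \eqref{low}]
Let $\Pro_k$ be the law for $K=kI$. Put
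\[
\delta=k'-k,\quad h=\frac{Td}2,\quad Q_t=\int_0^t|V_u|^2\dif u,\quad Y_t=-\int_0^t\ip{V_u}{\dif V_u}=\frac{td-|V_t|^2}{2}.
\]
The stopping time $\sigma=\inf\{t:Y_t=h\}$ satisfies $\sigma\geq T$. Under $\Pro_k$, the process $Y$ in the clock $Q$ is a Brownian motion with drift $k$. Hence $\sigma<\infty$, and $\tau=Q_\sigma$ is the first passage time of that Brownian motion to $h$. The same holds for $k'$. At time $\sigma$,
\[
\frac{\dif\Pro_{k'}}{\dif\Pro_k}=\exp\Bigl(\delta h-\frac{k'^2-k^2}{2}\,\tau\Bigr).
\]
Put $z=\delta\sqrt{h/k'}=\sqrt{k/k'}$. The likelihood ratio exceeds $\me^{z^2/2}$ exactly on $D^*=\{\tau<h/k'\}$. Let $\mathsf M=\bar\Phi/\Phi'$ be the Mills ratio. The first passage distribution gives
\[
\Pro_k(D^*)=\bar\Phi(z)+\Phi'(z)\mathsf M\bigl((k+k')\sqrt{h/k'}\bigr),\qquad\Pro_{k'}(D^*)=\tfrac12+\Phi'(0)\mathsf M\bigl(2k'\sqrt{h/k'}\bigr).
\]
Since $\mathsf M$ decreases, the Neyman-Pearson lemma shows that every event $D$ determined by the path on $[0,T]$ satisfies
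\begin{equation}\label{NP}
\Pro_{k'}(D)-\me^{z^2/2}\Pro_k(D)\leq\Pro_{k'}(D^*)-\me^{z^2/2}\Pro_k(D^*)\leq\tfrac12-\me^{z^2/2}\bar\Phi(z).
\end{equation}

Take $D=\{\chi_{\alpha^*}(k)>(k+k')^d\}$, where $\chi_\alpha(s)=s^d+\sum_i\alpha_is^{d-i}$. This event says that $\alpha^*$ lies in a half-space, whose boundary contains the true value under $\Pro_{k'}$. So $\Pro_{k'}(D)\geq1/2-\varepsilon$, and \eqref{NP} gives $\Pro_k(D)\geq\bar\Phi(z)-\varepsilon$.

On the other hand, at $K=kI$, the Cauchy-Schwarz inequality and \eqref{plancherel} give, for $y\in\R^d$,
\[
\frac{\ip{y}{\nabla_\alpha\chi_\alpha(k)}^2}{(2k)^{2d}}=\Bigl(\int_0^\infty\me^{-kt}\rho_y(t)\dif t\Bigr)^2\leq\frac{y^\top\cI(\alpha)y}{2k}.
\]
Under $\cN(0,v\,\cI(\alpha)^{-1})$, the linear form $\ip{\cdot}{\nabla_\alpha\chi_\alpha(k)}$ therefore has variance at most $v(2k)^{2d-1}$. Since $(k+k')^d-(2k)^d\geq d(2k)^{d-1}\delta$, we obtain
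\[
\Pro_k(D)\leq\bar\Phi\Bigl(\frac{d\,\delta\sqrt T}{\sqrt{2kv}}\Bigr)+\varepsilon=\bar\Phi\bigl(\sqrt{d/v}\bigr)+\varepsilon .
\]
The two bounds for $\Pro_k(D)$ give \eqref{low}.
\end{proof}

\begin{remarkn}
At any stable $K$ with a cyclic vector $x$, the covariance in \eqref{main} is within the factor $d$ of the best that can hold for all noises. Indeed, take $\mu=0$, Brownian noise with covariance $xx^\top+\varepsilon I$, and the submodel $K+xy^\top$, $y\in\R^d$. Its characteristic polynomial is $\det(sI+K)(1+y^\top(sI+K)^{-1}x)$, so $y\mapsto\alpha$ is an affine bijection. As $\varepsilon\to0$, the Fisher information per unit time in the direction $y$ tends to $\int_0^\infty\ip{y}{\me^{-Kt}x}^2\dif t$. By \eqref{plancherel}, this is the quadratic form $\cI(\alpha)$. The H\'ajek-Le Cam bound \cite{IH} then shows that a limit covariance valid locally uniformly, for all noises, is at least $\cI(\alpha)^{-1}$.
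\end{remarkn}

\end{document}
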